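# Interface-induced convection in two-phase nonlocal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlocal interface identification fits a curve separating two materials to a measured state. We ask which states such a curve can produce. For models on the unit square with four bounded radial kernels of horizon $\delta$, positive near the origin, we prove a dichotomy. If the two cross-interface kernels are proportional, or if the kernels ignore the material at the point of arrival, then the states are bounded in $L^1$, uniformly in the interface and in $\delta$. In every other case the interface can generate convection. The largest state due to a unit source and an interface of length at most $P$ is then exponential in $\min\{\sqrt{P/\delta},1/\delta\}$, up to constants in the exponent and powers of $\delta$. If, moreover, the length is unrestricted and the sources in the two materials are constants of opposite sign, then every $L^2$ function is a strong limit of states as $\delta\to0$.

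## 1 Introduction

Nonlocal diffusion describes transport by jumps of finite length. Its kernel gives the rate of jumps from one point to another, and in a heterogeneous medium the rates in the two directions may differ. The Dirichlet problem for such nonsymmetric kernels is studied in [5, 6].

Schulz, Schuster and Vollmann [12] introduced an identification problem for models of this kind; see [13, 14] for extensions. A smooth closed curve separates two materials. Each ordered pair of materials has its own kernel, and each material has its own interaction range. The curve is found by minimizing the $L^2$ distance between the state and the data, plus a multiple of the length. The derivation of the shape derivative in [12] assumes coercivity of the nonlocal bilinear form.

In this paper we ask how large the states can be and which data they can fit. For classical two-phase diffusion, the energy estimate bounds all states independently of the interface. One might expect the same here when all four kernels are radial, since neither material has a preferred direction. We show that this is correct in exactly two cases.

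For all other bounded radial kernels that are positive near the origin, a suitable curve acts as a pump. We determine the exponential order of the resulting states in terms of the length of the curve. For piecewise constant sources and unrestricted length, we also determine all limits of states as the horizon vanishes. Throughout, the domain is the unit square, and the interaction domain consists of the outer material.

The closest mathematical work is that of Piatnitski and Zhizhina [10]. They homogenize nonsymmetric convolution-type operators in a given periodic medium and express the effective velocity through an invariant density. Our cell problems and two-scale ansatz are adapted from theirs. Fine mixing of two materials at a fixed horizon is known to lead to a two-component system [3, 4].

Directed motion arising from unbiased ingredients is the ratchet effect [2, 11], related to Parrondo's paradox [8]. It is known to cause exponential concentration in models of molecular motors [9]. Traps formed by an inward drift are standard for random walks in random environments [15], and our upper bound uses the classical idea of a Harnack chain. To our knowledge, the new results are the classification of the kernels for which some arrangement produces a velocity, the growth law in terms of the length, and the description of the reachable states.

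Section 2 states the problem and the results, and Section 3 collects the tools. Section 4 contains the central computation, which concerns the effective velocity. Sections 5 and 6 treat the growth law and the reachable states.

## 2 Problem formulation

Let $\Omega=(0,1)^2$, $0<\delta\le\frac12$ and $\Omega_I=\{x\notin\Omega:\operatorname{dist}(x,\Omega)<\delta\}$. Let $\mathcal A$ be the set of smooth simple closed curves in $\Omega$. For $\Gamma\in\mathcal A$ with interior $\Omega_1$, put $\chi_1=\chi_{\Omega_1}$ and $\chi_2=1-\chi_1$ on $\mathbb R^2$. The materials are described by four *profiles* $k_{ij}$, $i,j\in\{1,2\}$, which always satisfy the following assumption.

**Assumption (K):** The $k_{ij}$ are measurable and radial, and $\kappa\chi_{B_{r_0}}\le k_{ij}\le\kappa^{-1}\chi_{B_1}$ for some $\kappa,r_0>0$.

The interface-dependent kernel is
$$\gamma_\Gamma(x,y)=\sum_{i,j}k^\delta_{ij}(x-y)\chi_i(x)\chi_j(y),\qquad k_{ij}^\delta(z)=\delta^{-4}k_{ij}(z/\delta).$$
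In the notation of [12], we thus take $\gamma_{iI}=\gamma_{i2}$. The state equation is
$$-\mathcal L_\Gamma u(x):=\int_{\mathbb R^2}\big(u(x)\gamma_\Gamma(x,y)-u(y)\gamma_\Gamma(y,x)\big)\,dy=f(x)\ \text{ in }\Omega,\qquad u=0\ \text{ outside }\Omega. \tag{2.1}$$
By Lemma 3.1 below, it has a unique solution in $L^2(\Omega)$ for every $f\in L^2(\Omega)$. Two conditions on the profiles, understood almost everywhere, play a special role.

- **Condition (C1):** $k_{12}$ is a constant multiple of $k_{21}$.
- **Condition (C2):** $k_{11}=k_{12}$ and $k_{21}=k_{22}$.

The first gives detailed balance, and the second makes every jump have mean zero. We call the profiles *rectifying* if neither holds.

**Example 2.1.** Let $k_{ij}=\sigma_{ij}\chi_{B_{R_i}}$ with $\sigma_{ij}>0$ and $R_i\in(0,1]$. These profiles are rectifying exactly when $R_1\ne R_2$ and $(\sigma_{11},\sigma_{21})\neq(\sigma_{12},\sigma_{22})$. The nonsymmetric test kernel of [12] has $\sigma_{1j}=5$, $\sigma_{2j}=3$ and $R_1=R_2=1$, so it satisfies both conditions. Arbitrarily small changes of $R_1$ and $\sigma_{11}$ make it rectifying.

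In Sections 2–5, the constants $c,C>0$ depend only on the profiles.

**Theorem 2.2 (Uniform bound).** *If (C1) or (C2) holds, then $\|u\|_{L^1(\Omega)}\le C\|f\|_{L^2(\Omega)}$ for all $\Gamma\in\mathcal A$ and all $\delta$.*

**Theorem 2.3 (Growth of the state).** *Let $P>0$ and $\Lambda=\min\{\sqrt{P/\delta},\,1/\delta\}$.*

*(i) For every $\Gamma\in\mathcal A$ of length at most $P$,*
$$\|u\|_{L^2(\Omega)}\le\delta^{-C}e^{C\Lambda}\|f\|_{L^2(\Omega)}.$$

*(ii) If the profiles are rectifying, there is $\Gamma\in\mathcal A$ of length at most $P$ whose state for $f\equiv1$ satisfies*
$$\|u\|_{L^1(\Omega)}\ge\delta^{C}e^{c\Lambda}.$$

In particular, for rectifying profiles, interfaces of length $O(\delta\log^2\delta)$ already give unbounded states as $\delta\to0$. For the interfaces in (ii), a coercivity estimate $(-\mathcal L_\Gamma u,u)\ge C_0\|u\|_{L^2}^2$, as in [12, Assumption (P0)], can hold only with $C_0\le\delta^{-C}e^{-c\Lambda}$.

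Now fix constants $(f_1,f_2)\ne(0,0)$, and let $u^\delta_\Gamma$ be the state for $f=f_1\chi_1+f_2\chi_2$. The *reachable states* form the closed set
$$\mathcal R=\Big\{\bar u\in L^2(\Omega):\ \lim_{\delta\to0}\ \inf_{\Gamma\in\mathcal A}\|u_\Gamma^\delta-\bar u\|_{L^2(\Omega)}=0\Big\}.$$
Under (C1) or (C2), this set is bounded in $L^1(\Omega)$ by Theorem 2.2. Otherwise the only obstruction is the sign of the source.

**Theorem 2.4 (Reachable states).** *Let the profiles be rectifying. If $f_1f_2<0$, then $\mathcal R=L^2(\Omega)$. If $f_1f_2\ge0$, then $\mathcal R=\{\bar u\in L^2(\Omega):(f_1+f_2)\bar u\ge0\}$.*

## 3 Basic concepts for two-phase jump models

Put $m_1=1/\int k_{12}$, $m_2=1/\int k_{21}$ and $m_\Gamma=m_1\chi_1+m_2\chi_2$. Then $u$ solves (2.1) if and only if $u/m_\Gamma$ solves it for the profiles $m_ik_{ij}$. This substitution preserves (K), and it does not affect whether (C1) or (C2) holds. We therefore assume from now on that
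$$\int k_{12}=\int k_{21}=1. \tag{3.1}$$
Condition (C1) then reads $k_{12}=k_{21}$. The factor $m_\Gamma$ only changes the constants in Theorems 2.2 and 2.3. We restore it in the proof of Theorem 2.4.

### 3.1 Exit times and well-posedness

Let $X_t$ be the jump process on $\mathbb R^2$ with generator
$$\mathcal Q_\Gamma\varphi(x)=\int\gamma_\Gamma(x,y)(\varphi(y)-\varphi(x))\,dy.$$
Its jump rate $q(x)=\int\gamma_\Gamma(x,y)\,dy$ lies between $c\delta^{-2}$ and $C\delta^{-2}$. Let $\tau$ be its exit time from $\Omega$, and put $T(x)=\mathbb E_x\tau$.

**Lemma 3.1.** *Problem (2.1) has a unique solution $u\in L^2(\Omega)$, and*
$$\int_\Omega u=\int_\Omega Tf,\qquad \|u\|_{L^1}\le\int_\Omega T|f|,\qquad \|u\|_{L^2}\le C\big(\|f\|_{L^2}+\delta^{-2}\|u\|_{L^1}\big). \tag{3.2}$$
*If $U\in L^2(\Omega\cup\Omega_I)$ satisfies $-\mathcal L_\Gamma U\ge0$ in $\Omega$ and $U\ge0$ in $\Omega_I$, then $U\ge0$.*

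*Proof.* For $\varphi=e^{\lambda x_1/\delta}$ with $\lambda$ large, (K) gives
$$\mathcal Q_\Gamma\varphi\ge\delta^{-2}\varphi\Big(\kappa\int_{B_{r_0}}e^{\lambda z_1}dz-\frac\pi\kappa\Big)\ge1\quad\text{in }\Omega.$$
By Dynkin's formula, $T$ is bounded. Conditioning on the first jump gives $-\mathcal Q_\Gamma T=1$ in $\Omega$. Hence, by Fubini's theorem, $-\int_\Omega T\mathcal L_\Gamma v=\int_\Omega v$ for every $v\in L^2(\Omega)$ extended by zero.

Equation (2.1) reads
$$q(x)u(x)=f(x)+\int_\Omega u(y)\gamma_\Gamma(y,x)\,dy. \tag{3.3}$$
It implies $-\mathcal L_\Gamma u^\pm\le f^\pm$, and so $\int u^\pm\le\int Tf^\pm$. This proves uniqueness and the first two statements in (3.2). It also shows that $f\ge0$ implies $u\ge0$.

The integral operator in (3.3) is compact, so existence follows from the Fredholm alternative. The $L^2$ bound follows from (3.3). For the last assertion, note that $-\mathcal L_\Gamma(U\chi_\Omega)\ge-\mathcal L_\Gamma U\ge0$ in $\Omega$. ∎

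*Proof of Theorem 2.2.* Under (C2) we have $\mathcal Q_\Gamma|x|^2\ge c$. Hence $T\le C$, and (3.2) applies.

Under (C1) the kernel is symmetric. For $0<|z|\le1$, translation by $\lceil2/|z|\rceil z$ moves $\Omega$ off itself, so telescoping gives $\|u(\cdot+z)-u\|_{L^2}\ge\frac13|z|\,\|u\|_{L^2}$. Therefore
$$(f,u)=\frac12\iint\gamma_\Gamma(x,y)(u(x)-u(y))^2\,dy\,dx\ge\frac{\kappa}{18\delta^4}\int_{B_{r_0\delta}}|z|^2dz\,\|u\|_{L^2}^2=c\|u\|_{L^2}^2.\qquad∎$$

### 3.2 Mixtures and their realization by curves

For a volume fraction $\theta:\mathbb R^2\to[0,1]$, write $\theta_1=\theta$ and $\theta_2=1-\theta$. On pairs $U=(U_1,U_2)$ define
$$\begin{aligned}
(L^\delta_\theta U)_i(x)&=\sum_j\int\theta_j(y)\big(k^\delta_{ji}(x-y)U_j(y)-k^\delta_{ij}(x-y)U_i(x)\big)\,dy,\\
(Q^\delta_\theta U)_i(x)&=\sum_j\int\theta_j(y)k^\delta_{ij}(x-y)\big(U_j(y)-U_i(x)\big)\,dy.
\end{aligned}$$
We also use these operators with $\delta=1$, and then omit the superscript. With $U^\Gamma=\chi_1U_1+\chi_2U_2$, we have
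$$\mathcal L_\Gamma U^\Gamma=(L^\delta_{\chi_1}U)^\Gamma,\qquad\mathcal Q_\Gamma U^\Gamma=(Q^\delta_{\chi_1}U)^\Gamma. \tag{3.4}$$
Both operators are affine in $\theta$, so the next lemma lets us replace a mixture by a curve.

**Lemma 3.2.** *Let $S$ be an open square of integer side length, let $1/h\in\mathbb N$, and let $\theta:S\to[0,1]$ be measurable. There is a smooth simple closed curve in $S$, of length at most $C|S|/h$, whose interior $D$ satisfies*
$$\Big|\int_Sg\,(\chi_D-\theta)\Big|\le h\|g\|_{L^1}+4\sup_{|z|\le2h}\|g(\cdot+z)-g\|_{L^1}\qquad\text{for all }g\in L^1(\mathbb R^2).$$

*Proof.* Divide $S$ into square cells of side $h$. Strictly inside each cell, place a concentric square whose area differs from the integral of $\theta$ over the cell by at most $h^3/2$. Order the cells along a serpentine path, join consecutive squares by thin straight channels, and round the corners.

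This gives a smooth Jordan domain $D$ with boundary length $O(h)$ per cell. We can arrange that $|\int(\chi_D-\theta)|\le h^3$ on each cell. Let $g_h$ be the cellwise average of $g$. Then $|\int_Sg_h(\chi_D-\theta)|\le h\|g\|_{L^1}$, and
$$\|g-g_h\|_{L^1(S)}\le h^{-2}\int_{[-h,h]^2}\|g(\cdot+z)-g\|_{L^1}\,dz.\qquad∎$$

### 3.3 The cell problem

Let $Y$ be a square torus with normalized Lebesgue measure. We identify functions on $Y$ with periodic functions on $\mathbb R^2$. For $\Theta\in C(Y)$ and $U\in C(Y)^2$, put
$$\langle U\rangle=\sum_i\int_Y\Theta_iU_i,\qquad\mathbf 1=(1,1).$$
Products of pairs are taken componentwise. Fubini's theorem gives
$$\langle\varphi\,L_\Theta U\rangle=\langle U\,Q_\Theta\varphi\rangle,\qquad\text{and in particular}\quad\langle L_\Theta U\rangle=0. \tag{3.5}$$

**Lemma 3.3.** *If $0\le\Theta\le1$, then $\tilde L_\Theta U=L_\Theta U+\langle U\rangle\mathbf 1$ and $\tilde Q_\Theta U=Q_\Theta U+\langle U\rangle\mathbf 1$ define invertible operators on $C(Y)^2$.*

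*Proof.* Both are compact perturbations of an invertible multiplication operator, so it suffices to prove injectivity.

Let $\tilde Q_\Theta\varphi=0$. Evaluating at a maximum and at a minimum of $\varphi_i(y)$ over $(i,y)$ gives $\langle\varphi\rangle=0$, and thus $Q_\Theta\varphi=0$. Suppose the maximum $\bar\varphi$ is attained at $y_0$ by some component. Then $\Theta_j(\bar\varphi-\varphi_j)=0$ on $B_{r_0}(y_0)$ for both $j$, so the maximum is attained at every point of this disc. By connectedness, $\Theta_j\varphi_j=\Theta_j\bar\varphi$ on $Y$. Hence $\bar\varphi=\langle\varphi\rangle=0$, and the equation yields $\varphi=0$.

If $\tilde L_\Theta U=0$, then (3.5) gives $\langle U\tilde Q_\Theta\varphi\rangle=0$ for all $\varphi$. Thus $\langle U^2\rangle=0$, so $\Theta_jU_j=0$, and the equation yields $U=0$. ∎

Following [10], define the invariant density, the local drift, the *effective velocity* and the vector-valued corrector by
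$$M=\tilde L_\Theta^{-1}\mathbf 1,\qquad\mu_i(y)=\sum_j\int z\,k_{ij}(z)\Theta_j(y+z)\,dz,\qquad V=\langle M\mu\rangle,\qquad H=\tilde Q_\Theta^{-1}(V\mathbf 1-\mu).$$
By (3.5),
$$\langle M\rangle=1,\qquad L_\Theta M=0,\qquad Q_\Theta H+\mu=V\mathbf 1. \tag{3.6}$$
For the last identity, pair the equation for $H$ with $M$ to obtain $\langle H\rangle=0$. Similarly, $U=\tilde L_\Theta^{-1}F$ solves $L_\Theta U=F$ whenever $\langle F\rangle=0$.

The operators are affine in $\Theta$. Their inverses, and hence $M[\Theta]$, $V[\Theta]$ and $H[\Theta]$, are therefore real analytic on a neighborhood of $C(Y;[0,1])$ in $C(Y)$. For constant $\Theta$, we have $M=\mathbf 1$ by (3.1), and $V=0$.

## 4 Effective velocity of a periodic mixture

We expand $V$ in the amount of the first material. Put
$$p_0=k_{12}-k_{21},\qquad p_1=k_{11}-k_{12},\qquad p_2=k_{21}-k_{22},\qquad\bar k=\int k_{22}.$$
Then (C1) means $p_0=0$, and (C2) means $p_1=p_2=0$.

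We regard the Fourier transform $\hat k=\int k(z)e^{\mathrm i\xi\cdot z}dz$ of a radial function as a function of $r=|\xi|$. Since $\bar k-\hat k_{22}(r)>0$ for $r>0$, the functions
$$\alpha=\frac{\hat p_0}{\bar k-\hat k_{22}},\qquad\beta=\bar k+\hat p_2,\qquad\omega=\frac{\partial_r\hat p_2}{r(\bar k-\hat k_{22})},\qquad\rho=\frac{\partial_r\hat p_1}{r}+\hat k_{12}\,\omega$$
are real analytic on $(0,\infty)$. By the Riemann–Lebesgue lemma, $\alpha,\omega,\rho\to0$ and $\beta\to\bar k$ as $r\to\infty$. A subscript $l$ on these four functions denotes evaluation at $r_l=|\xi_l|$.

**Lemma 4.1 (Cubic term of the velocity).** *For a real trigonometric polynomial $\eta=\sum_\xi\hat\eta(\xi)e^{\mathrm i\xi\cdot y}$ on $Y$, we have $V[\epsilon\eta]=\epsilon^3V_3(\eta)+O(\epsilon^4)$, where*
$$V_3(\eta)=-\mathrm i\sum_{\substack{\xi_1+\xi_2+\xi_3=0\\ \xi_1,\xi_2,\xi_3\ne0}}\hat\eta(\xi_1)\hat\eta(\xi_2)\hat\eta(\xi_3)\,\alpha_1(\beta_1\rho_3-\beta_2\omega_3)\,\xi_3. \tag{4.1}$$

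*Proof.* The equation $L_\Theta M=0$ reads
$$\begin{aligned}
(1+p_1*\Theta)M_1&=k_{11}*(\Theta M_1)+k_{21}*((1-\Theta)M_2),\\
(\bar k+p_2*\Theta)M_2&=k_{12}*(\Theta M_1)+k_{22}*((1-\Theta)M_2).
\end{aligned}$$
Insert $\Theta=\epsilon\eta$ and $M=\mathbf 1+\epsilon M'+\epsilon^2M''+O(\epsilon^3)$. The condition $\langle M\rangle=1$ gives $\int_YM_2'=0$. Comparing coefficients, we find
$$\bar kM_2'-k_{22}*M_2'=p_0*\eta,\qquad M_1'=k_{21}*M_2'+p_0*\eta=\bar kM_2'+p_2*M_2',$$
$$\bar kM_2''-k_{22}*M_2''=k_{12}*(\eta M_1')-k_{22}*(\eta M_2')-M_2'\,(p_2*\eta). \tag{4.2}$$
Thus $M_2'$ and $M_1'$ arise from the nonzero modes of $\eta$ through the Fourier multipliers $\alpha$ and $\alpha\beta$. Moreover $\mu_i=\epsilon\mu_i'$, where $\mu_i'$ arises from $\eta$ through the odd multiplier $-\mathrm i\xi\,\partial_r\hat p_i/r$.

The coefficients of $\epsilon$ and $\epsilon^2$ in $V$ are $\int_Y\mu_2'$ and $\int_Y(\eta\mu_1'-\eta\mu_2'+M_2'\mu_2')$. Both vanish by oddness. The next coefficient is
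$$V_3=\int_Y\big(\eta M_1'\mu_1'-\eta M_2'\mu_2'+M_2''\mu_2'\big).$$
Let $g$ be the mean-zero solution of $\bar kg-k_{22}*g=\mu_2'$. Testing (4.2) with $g$ eliminates $M_2''$ and gives
$$V_3=\int_Y\Big(M_1'\,\eta\,(\mu_1'+k_{12}*g)-M_2'\,(\bar k\eta+p_2*\eta)\,g\Big).$$
The multipliers of $g$ and $\mu_1'+k_{12}*g$ are $-\mathrm i\xi\omega$ and $-\mathrm i\xi\rho$. Expanding in Fourier modes gives (4.1), together with terms in which $\xi_2=0$. These cancel under $\xi_3\mapsto-\xi_3$. ∎

For nonzero vectors with $\xi_1+\xi_2+\xi_3=0$, the sum of $\alpha_1(\beta_1\rho_3-\beta_2\omega_3)\xi_3$ over all six permutations is
$$\Sigma(\xi_1,\xi_2,\xi_3)=W_1\xi_1+W_2\xi_2+W_3\xi_3.$$
Here
$$W_3=(\alpha_1\beta_1+\alpha_2\beta_2)\rho_3-(\alpha_1\beta_2+\alpha_2\beta_1)\omega_3,$$
and $W_1,W_2$ are obtained cyclically. The classification rests on the fact that the side lengths of a planar triangle are independent variables.

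**Lemma 4.2 (Classification).** *The function $\Sigma$ vanishes identically if and only if (C1) or (C2) holds.*

*Proof.* Under (C1) we have $\alpha=0$, and under (C2) we have $\omega=\rho=0$.

Conversely, let $\Sigma\equiv0$. If the $\xi_l$ are not collinear, every linear relation among them is a multiple of $\xi_1+\xi_2+\xi_3=0$. Hence $W_1=W_3$ whenever $(r_1,r_2,r_3)$ satisfies the strict triangle inequalities. By analyticity, $W_1=W_3$ on all of $(0,\infty)^3$. Letting $r_1\to\infty$ gives
$$\alpha(r_2)\big(\beta(r_2)\rho(r_3)-\bar k\,\omega(r_3)\big)=0.$$

Suppose that (C1) fails. Then the zeros of $\alpha$ are isolated, so $\beta(r)\rho(s)=\bar k\,\omega(s)$ for all $r,s>0$. Letting $r\to\infty$ yields $\rho=\omega$, and then $\hat p_2(r)\omega(s)=0$ for all $r,s>0$. If $\omega\equiv0$, then $\hat p_2$ is constant and thus zero. So $p_2=0$ in either case. It follows that $\rho=\omega=0$. Hence $\hat p_1$ is constant and $p_1=0$, which is (C2). ∎

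**Lemma 4.3.** *For rectifying profiles, there are real trigonometric polynomials $\eta_0,\eta_1,\eta_2$ with frequencies in $\mathbb Q^2$ such that*
$$V_3(c_0+s\eta_0+b_1\eta_1+b_2\eta_2)=s^2b\qquad\text{for all }c_0,s\in\mathbb R,\ b\in\mathbb R^2.$$

*Proof.* Choose a triple $(\xi_l)$ with $\Sigma\neq0$, and let $(\xi'_l)$ be its rotation by a right angle. The corresponding values $\Sigma,\Sigma'$ are linearly independent, and they remain so under small perturbations.

Perturb $(\xi_1,\xi_2,\xi_1',\xi_2')$ to a rational point with the following two properties:

- The twelve vectors $\pm\xi_l,\pm\xi_l'$ are distinct.
- Three of them, with repetitions allowed, sum to zero only if they are a permutation of $\pm(\xi_1,\xi_2,\xi_3)$ or $\pm(\xi_1',\xi_2',\xi_3')$.

This excludes only finitely many proper subspaces of $\mathbb R^8$. With $\eta_0=\sum_{l=1}^2(\cos\xi_l\cdot y+\cos\xi_l'\cdot y)$, formula (4.1) gives
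$$V_3(c_0+s\eta_0+t\sin\xi_3\cdot y+t'\sin\xi_3'\cdot y)=-\tfrac14s^2(t\Sigma+t'\Sigma').$$
Take for $\eta_1,\eta_2$ the appropriate linear combinations of the two sines. ∎

The definition of rectifying profiles is symmetric in the two materials. Hence there are also polynomials $\tilde\eta_0,\tilde\eta_1,\tilde\eta_2$ with the same property for the expansion of $V[1-\epsilon\eta]$. We fix a square torus $Y$ on which all six polynomials are defined.

## 5 Growth of the state

### 5.1 Upper bound

Put $\ell(y)=\delta+\operatorname{dist}(y,\Gamma)$.

**Lemma 5.1.** *There is $c_*\in(0,1)$, depending only on the profiles, with the following property. If $z\in\mathbb R^2$, $r=\ell(z)$ and $|y-z|\le r/8$, then*
$$\mathbb P_y\big(|X_{r^2}-z|<r/100\big)\ge c_*.$$

*Proof.* Let $K\ge4$ be a large constant.

**Case 1: $r\ge K\delta$.** The disc $B_{r/2+\delta}(z)$ lies in one material $i$. Until $X$ leaves $B_{r/2}(z)$, the process $(X_{r^2t}-y)/r$ is compound Poisson with kernel $k_{ii}^{\delta/r}$. By Donsker's theorem [1], this compound Poisson process converges to a nondegenerate Brownian motion as $\delta/r\to0$.

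For $K$ large, it therefore stays within $1/200$ of the path $t(z-y)/r$, $0\le t\le1$, with probability at least $c$. The bound is uniform because these paths form a compact family.

**Case 2: $\delta\le r<K\delta$.** Fix an integer $n$ with $nr_0>2K$. The paths with exactly $n$ jumps contribute to the law of $X_{r^2}$ a density of at least
$$e^{-\pi K^2/\kappa}\,\frac{\kappa^n}{n!}\,\delta^{-2}\,\chi_{B_{r_0}}^{*n}\big((\cdot-y)/\delta\big).$$
This is at least $c\delta^{-2}$ on $B_{K\delta}(y)$, which contains $B_{r/100}(z)$. ∎

*Proof of Theorem 2.3(i).* Fix $x\in\Omega$. Since $\Gamma$ is a curve of length at most $P$, we have $|\{\ell<t\}|\le C(Pt+t^2)$. For every measurable set $E$, rearrangement gives $\int_E|y-x|^{-1}dy\le2\sqrt{\pi|E|}$. Polar coordinates and the identity $1/\ell=\int_\ell^\infty t^{-2}dt$ now yield
$$\begin{aligned}
\int_{S^1}\int_0^3\frac{ds\,de}{\ell(x+se)}&=\int_\delta^\infty\frac1{t^2}\int_{B_3(x)\cap\{\ell<t\}}\frac{dy}{|y-x|}\,dt\\
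&\le C\int_\delta^\infty\frac{\min\{\sqrt{Pt}+t,1\}}{t^2}\,dt\le C(\Lambda+|\log\delta|).
\end{aligned}$$
Choose a direction $e$ for which the integral over $s$ is at most its average.

Starting from $s_0=0$, define $z_n=x+s_ne$, $\ell_n=\ell(z_n)$ and $s_{n+1}=s_n+\ell_n/10$. Let $N$ be the first index with $s_N\ge2$. Since $\ell<5$ on $B_3(x)$, we have $s_N<5/2$. As $\ell$ is 1-Lipschitz, each step contributes at least $1/11$ to the integral over $s$. Thus $N\le C(\Lambda+|\log\delta|)$.

Furthermore,
$$B_{\ell_n/100}(z_n)\subset B_{\ell_{n+1}/8}(z_{n+1}),\qquad B_{\ell_N/100}(z_N)\cap\Omega=\emptyset,\qquad\sum_{n=1}^N\ell_n^2\le140.$$
Lemma 5.1 and the Markov property give $\mathbb P_x(\tau\le140)\ge c_*^N\ge\delta^Ce^{-C\Lambda}$, uniformly in $x$. Iterating this estimate, we obtain $T\le140\,\delta^{-C}e^{C\Lambda}$. The claim follows from (3.2). ∎

### 5.2 Lower bound

We construct a mixture whose effective velocity points toward the origin, and then replace it by a curve.

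*Proof of Theorem 2.3(ii).* We first work on $\mathbb R^2$ with horizon $1$. For $e\in S^1$, put
$$\Theta_e=\epsilon(c_0+\eta_0-e_1\eta_1-e_2\eta_2).$$
Fix $c_0$ large and then $\epsilon>0$ small. By Lemmas 4.1 and 4.3, there is $v>0$ such that $0\le\Theta_e\le1$ and $e\cdot V[\Theta_e]\le-4v$ for all $e$. With $e(x)=x/|x|$ and $e(0)$ arbitrary, define
$$\theta(x)=\Theta_{e(x)}(x),\qquad\Phi_i(x)=|x|+e(x)\cdot H_i[\Theta_{e(x)}](x).$$
The functions $\Phi_i-|x|$ are bounded, and they are uniformly continuous on $\{|x|\ge1\}$.

For $|x|\ge2$ and $|z|\le1$, we have
$$|x+z|-|x|=e(x)\cdot z+O(|x|^{-1}),\qquad e(x+z)=e(x)+O(|x|^{-1}).$$
Both $\Theta_e$ and $H[\Theta_e]$ are Lipschitz in $e$ with respect to the supremum norm. So (3.6) gives, for some $N_0\ge4$,
$$(Q_\theta\Phi)_i(x)=e(x)\cdot V[\Theta_{e(x)}]+O(|x|^{-1})\le-3v\qquad\text{for }|x|\ge N_0.$$

Let $N>N_0$ be an integer, and apply Lemma 3.2 on $S=(-N-1,N+1)^2$. For $N_0\le|x|\le N$, the difference $(Q_{\chi_D}\Phi-Q_\theta\Phi)_i(x)$ equals $\int_Sg_{i,x}(\chi_D-\theta)$, where
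$$g_{i,x}(y)=\sum_j(-1)^{j+1}k_{ij}(x-y)\big(\Phi_j(y)-\Phi_i(x)\big).$$
These functions are bounded in $L^1$ and equicontinuous under translations in $L^1$, uniformly in $N$. Hence some $h$ independent of $N$ makes the difference at most $v$. The curve $\Gamma=\partial D$ then has length at most $CN^2$. By (3.4), the function $\phi=\Phi^\Gamma$ satisfies $\mathcal Q_\Gamma\phi\le-2v$ for $N_0\le|x|\le N$.

The increments of $\phi$ over single jumps are uniformly bounded. For a small fixed $\lambda>0$, we therefore have
$$\mathcal Q_\Gamma e^{\lambda\phi}\le e^{\lambda\phi}(-2v\lambda+C\lambda^2)\le0\qquad\text{for }N_0\le|x|\le N.$$
For $|x|<N_0$, we have $\mathcal Q_\Gamma e^{\lambda\phi}\le C$. Let $\tau_N$ be the exit time from $B_N$. It has finite mean, as in Lemma 3.1. Dynkin's formula gives, for $|x|\le1$,
$$ce^{\lambda N}\le\mathbb E_xe^{\lambda\phi(X_{\tau_N})}\le C+C\,\mathbb E_x\tau_N.$$

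Now scale space by $\delta$ and time by $\delta^2$, and move the origin to the center of $\Omega$. Choose $N=\lfloor c_1\Lambda\rfloor$ with $c_1$ small. If $\Lambda$ exceeds a sufficiently large constant, then the scaled curve lies in $\Omega$ and has length at most $CN^2\delta\le P$. Moreover, $T\ge c\delta^2e^{\lambda N}$ on a disc of radius $\delta$. By (3.2), $\int u=\int T\ge c\delta^4e^{\lambda N}$, as required.

For bounded $\Lambda$, any sufficiently small circle will do, because $T\ge1/q\ge c\delta^2$ in $\Omega$. ∎

## 6 Reachable states

A periodic pattern of amplitude $\epsilon$ at scale $\delta$ produces a velocity of order $\epsilon^3/\delta$. With $\epsilon=\delta^{1/3}$, we can therefore prescribe a convection term without otherwise changing the local limit.

Let $\vartheta\in C_c^\infty(\Omega;[0,1])$, and write $\vartheta_1=\vartheta$ and $\vartheta_2=1-\vartheta$. Let $O_i$ be the interior of $\{x\in\Omega:\vartheta_i(x)=1\}$. Put
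$$a_{ij}=\frac14\int|z|^2k_{ij}(z)\,dz,\qquad A(\vartheta)=\sum_{i,j}a_{ij}\vartheta_i\vartheta_j,\qquad f_\vartheta=f_1\vartheta_1+f_2\vartheta_2.$$
For $b\in C_c^\infty(O_1\cup O_2;\mathbb R^2)$, define
$$\mathcal Hw=\operatorname{div}\big(A(\vartheta)\nabla w+(a_{12}-a_{21})\,w\nabla\vartheta-bw\big).$$

**Lemma 6.1 (Prescribed convection).** *Let the profiles be rectifying and satisfy (3.1). Let $w\in C(\overline\Omega)\cap C^\infty(\Omega)$ solve $-\mathcal Hw=f_\vartheta$ in $\Omega$, with $w=0$ on $\partial\Omega$. Then there are $\Gamma_\delta\in\mathcal A$ such that, as $\delta\to0$, the indicators of their interiors converge weakly-$*$ to $\vartheta$, and $u^\delta_{\Gamma_\delta}\to w$ in $L^\infty(\Omega)$.*

The proof is given in Appendix A. For $\vartheta=0$, the lemma shows that curves enclosing a vanishing area produce the equation $-a_{22}\Delta w+\operatorname{div}(bw)=f_2$, for any prescribed $b\in C_c^\infty(\Omega;\mathbb R^2)$.

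*Proof of Theorem 2.4.* For a given $\vartheta$, let $w_0$ solve the limit problem with $b=0$. Put
$$E(t)=\exp\int_0^t\frac{a_{21}-a_{12}}{A(s)}\,ds,\qquad\sigma=AE.$$
Then $w_0=E(\vartheta)v_0$, where
$$-\operatorname{div}(\sigma(\vartheta)\nabla v_0)=f_\vartheta,\qquad v_0\in H_0^1(\Omega). \tag{6.1}$$
Elliptic regularity [7] gives $w_0\in C(\overline\Omega)\cap C^\infty(\Omega)$. By the energy estimate and the Sobolev embedding, $w_0$ is bounded in $L^4(\Omega)$ independently of $\vartheta$.

**Step 1: Convection adjusts the modulus.** Let $O=\{x\in O_1\cup O_2:w_0(x)\ne0\}$. For $\Psi\in C_c^\infty(O)$, put
$$w=e^\Psi w_0,\qquad b=A(\vartheta)\frac{\nabla(w-w_0)}{w}\in C_c^\infty(O;\mathbb R^2).$$
Since $\nabla\vartheta=0$ on $O$, we have $-\mathcal Hw=f_\vartheta$, so Lemma 6.1 applies.

For the original profiles, before the normalization (3.1), the resulting states are $m_{\Gamma_\delta}(w+o(1))$. Indicators that converge weakly to $0$ or $1$ converge strongly, so $m_{\Gamma_\delta}\to m_i$ in $L^2(O_i)$.

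Given $\bar u\in L^2(\Omega)$, let $G=\{x\in O:w_0(x)\bar u(x)\ge0\}$. By dominated convergence, the $L^2$ closure of the functions $w$ above contains $e^\Psi w_0$ for every bounded measurable $\Psi$ vanishing outside $O$. By truncation, it also contains the function equal to $\bar u/m_i$ on $G\cap O_i$ and to $w_0$ outside $G$. Thus, for the original profiles,
$$\limsup_{\delta\to0}\ \inf_{\Gamma\in\mathcal A}\|u_\Gamma^\delta-\bar u\|_{L^2(\Omega)}\le\|\bar u\|_{L^2(\Omega\setminus G)}+\max_im_i\,\|w_0\|_{L^2(\Omega\setminus G)}.$$
By the $L^4$ bound, $\bar u\in\mathcal R$ as soon as the choice of $\vartheta$ can make $|\Omega\setminus G|$ arbitrarily small.

**Step 2: Sources of one sign.** Let $f_1,f_2\ge0$; the other case follows by changing signs. All states are nonnegative by Lemma 3.1, and hence so are the elements of $\mathcal R$.

Conversely, let $\bar u\ge0$. Take $\vartheta=1$ on an open square that covers most of $\Omega$. Then $f_\vartheta\ge0$, and $f_\vartheta\not\equiv0$ because it takes both values $f_1$ and $f_2$. The strong maximum principle gives $v_0>0$, so $G$ contains that square.

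**Step 3: Sources of opposite signs.** Let $f_1f_2<0$, and choose $t_*\in(0,1)$ with $t_*f_1+(1-t_*)f_2=0$. Since $\mathcal R$ is closed, we may assume that $\bar u$ is a nonzero polynomial.

Fix $\varepsilon>0$. By Vitali's covering theorem, there are finitely many disjoint closed discs in $\Omega\cap\{\bar u\ne0\}$ that cover $\Omega$ up to measure $\varepsilon$. Consider one of them. Let $R$ be its radius, $r$ the distance from its center, and $s$ the sign of $\bar u$ on it.

On this disc, choose a smooth radial function $\vartheta^\sharp$ with values in $[0,1]$, and write $f^\sharp=f_{\vartheta^\sharp}$. We require, for some $0<R_0<R'<R$:

- $sf^\sharp\ge0$ for $r\le R_0$, and $sf^\sharp\le0$ for $r\ge R_0$.
- The integral of $f^\sharp$ over the disc is zero, and $\vartheta^\sharp=t_*$ near $r=R$.
- $\vartheta^\sharp\in\{0,1\}$ outside two disjoint thin annuli, one around $r=R_0$ and the other equal to $\{R'\le r\le R\}$.

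Such a function is obtained by smoothing a core of one material surrounded by a shell of the other, with $R_0$ adjusted to make the integral zero. We take the annuli of all discs to have total area at most $\varepsilon$. Put
$$J(r)=\frac1r\int_0^rf^\sharp(t)\,t\,dt,\qquad v^\sharp(r)=\int_r^R\frac{J(t)}{\sigma(\vartheta^\sharp(t))}\,dt.$$
Then $sJ\ge0$, with strict inequality on $(0,R')$, and $J=0$ near $R$. Hence $v^\sharp$ is compactly supported in the open disc, and $sv^\sharp>0$ for $r<R'$.

Outside the discs, set $\vartheta^\sharp=t_*$ and $v^\sharp=0$. Then $-\operatorname{div}(\sigma(\vartheta^\sharp)\nabla v^\sharp)=f^\sharp$ in $\Omega$.

Finally, take $\vartheta=\zeta\vartheta^\sharp$, where $\zeta\in C_c^\infty(\Omega;[0,1])$ equals $1$ on the discs. The difference $v_0-v^\sharp$ solves (6.1) with right-hand side $f_\vartheta-f^\sharp$. It therefore tends to zero in $L^2$ as $\zeta\to1$ in $L^2$. For suitable $\zeta$, this gives $|\Omega\setminus G|\le3\varepsilon$, and Step 1 completes the proof. ∎

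## 7 Concluding remarks and future work

For radial profiles satisfying (K), an $L^1$ bound that is uniform in the interface and the horizon holds exactly under (C1) or (C2). For rectifying profiles, a bound on the length reduces the worst growth from $e^{c/\delta}$ to $e^{c/\sqrt\delta}$, up to the constants in the exponents, but does not remove it. With constant sources of opposite sign, a rectifying model without perimeter regularization fits arbitrary data as $\delta\to0$. A small residual alone then says nothing about the correctness of the model.

Our constants are not explicit, so we make no claim about the size of these effects at a particular horizon. The length of the curves in Theorem 2.4 is not controlled, and it remains open whether a given accuracy can be reached with a length independent of $\delta$. The classification for even but nonradial profiles is also open, because Lemma 4.2 relies on radial symmetry.

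## A Proof of Lemma 6.1

**Step 1: The mixture.** Choose $\zeta_i\in C_c^\infty(O_i;[0,1])$ equal to $1$ on $O_i\cap\operatorname{supp}b$. Define
$$\eta(x,y)=\begin{cases}\zeta_2(x)(c_0+\eta_0(y))+b_1(x)\eta_1(y)+b_2(x)\eta_2(y),&x\in O_2,\\ -\zeta_1(x)(c_0+\tilde\eta_0(y))-b_1(x)\tilde\eta_1(y)-b_2(x)\tilde\eta_2(y),&x\in O_1,\\ 0,&\text{otherwise.}\end{cases}$$
For $c_0$ large and all small $\epsilon\ge0$, the function $\Theta(x,y)=\vartheta(x)+\epsilon\eta(x,y)$ takes values in $[0,1]$. All cell quantities below refer to $\Theta(x,\cdot)$ and are smooth in $(x,\epsilon)$. Lemmas 4.1 and 4.3 give
$$V[\Theta(x,\cdot)]=\epsilon^3b(x)+O(\epsilon^4)\qquad\text{in }C^1(\overline\Omega). \tag{A.1}$$
We will take $\epsilon=\delta^{1/3}$ and $\theta(x)=\Theta(x,x/\delta)$. Then $\theta$ vanishes outside $\Omega$ and converges uniformly to $\vartheta$.

**Step 2: Approximate solutions.** Let $U(x,y)$ be smooth in $x$ with values in $C(Y)^2$. Taylor expansion in the first variable gives
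$$L^\delta_\theta\big[U(\cdot,\cdot/\delta)\big](x)=\big(\delta^{-2}L^{(0)}U+\delta^{-1}L^{(1)}U+L^{(2)}U\big)(x,x/\delta)+O(\delta),$$
where
$$(L^{(n)}U)_i=\frac1{n!}\sum_j\int\Big(k_{ji}(z)(z\cdot\nabla_x)^n(\Theta_jU_j)(x,y+z)-k_{ij}(z)U_i(x,y)(z\cdot\nabla_x)^n\Theta_j(x,y+z)\Big)dz.$$
In particular, $L^{(0)}=L_\Theta$. The remainder involves only $x$-derivatives of order at most three. In the first term of $\langle L^{(1)}U\rangle$, exchange $i$ and $j$ and substitute $(y,z)\mapsto(y+z,-z)$. This gives
$$\langle L^{(1)}U\rangle=-\operatorname{div}_x\langle U\mu\rangle. \tag{A.2}$$

Let $\psi\in C_c^\infty(\mathbb R^2)$, and let $\mathbf g=(g_1,g_2)$ be a constant pair. Define
$$\begin{aligned}
U^0&=\psi M,&U^1&=\tilde L_\Theta^{-1}\big(\langle L^{(1)}U^0\rangle\mathbf 1-L^{(1)}U^0\big),\\
F&=L^{(1)}U^1+L^{(2)}U^0+\mathbf g,\qquad&U^2&=\tilde L_\Theta^{-1}\big(\langle F\rangle\mathbf 1-F\big).
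\end{aligned}$$
These functions are smooth in $(x,\epsilon)$ up to $\epsilon=0$. The pair $U_\delta(x)=(U^0+\delta U^1+\delta^2U^2)(x,x/\delta)$ therefore satisfies
$$L^\delta_\theta U_\delta+\mathbf g=\big(\delta^{-1}\langle L^{(1)}U^0\rangle+\langle F\rangle\big)\mathbf 1+O(\delta).$$
By (A.1) and (A.2), $\delta^{-1}\langle L^{(1)}U^0\rangle=-\operatorname{div}(b\psi)+O(\epsilon)$.

To evaluate $\langle F\rangle$ up to $O(\epsilon)$, set $\epsilon=0$. Then $\Theta=\vartheta$ and $U^0=\psi\mathbf 1$. Evenness of the profiles gives $L^{(1)}U^0=0$, so $U^1=0$. Radial symmetry gives
$$\langle L^{(2)}U^0\rangle=\sum_{i,j}a_{ij}\big(\vartheta_j\Delta(\vartheta_i\psi)-\vartheta_i\psi\Delta\vartheta_j\big)=\operatorname{div}\big(A(\vartheta)\nabla\psi+(a_{12}-a_{21})\psi\nabla\vartheta\big).$$
Altogether,
$$U_\delta=\psi\mathbf 1+O(\delta^{1/3}),\qquad L^\delta_\theta U_\delta+\mathbf g=\big(\mathcal H\psi+g_1\vartheta_1+g_2\vartheta_2\big)\mathbf 1+O(\delta^{1/3}), \tag{A.3}$$
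uniformly on $\Omega\cup\Omega_I$ and on $\Omega$, respectively.

**Step 3: A barrier and smooth approximations.** On an open disc containing $\overline\Omega$, solve $-\mathcal H\psi_0=1$ with zero boundary values. The formal adjoint of $\mathcal H$ has no zeroth-order term and so obeys the maximum principle. The Fredholm alternative and duality therefore give a unique smooth solution $\psi_0\ge0$. It has no interior zero, since at such a point $\mathcal H\psi_0=A(\vartheta)\Delta\psi_0\ge0$.

Let $x_0$ be the center of $\Omega$, and let $t_n\uparrow1$ with $0<t_n<1$. For $n\ge1$, the functions $\psi_n(x)=w(x_0+t_n(x-x_0))$ are smooth near $\overline\Omega$, and
$$\varepsilon_n:=\|\psi_n-w\|_{C(\overline\Omega)}+\|\mathcal H\psi_n+f_\vartheta\|_{C(\overline\Omega)}\to0.$$
For the second term, convergence on compact subsets of $\Omega$ follows from the smoothness of $w$. Near $\partial\Omega$, both $\vartheta$ and $b$ vanish, so $\mathcal H\psi_n=-t_n^2f_2$ there for large $n$.

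Cut off all $\psi_n$, $n\ge0$, away from $\overline\Omega$. Let $Z_\delta$ be the pair from Step 2 for $\psi_0$ and $\mathbf g=0$. For $n\ge1$, let $U_{\delta,n}$ be the pair for $\psi_n$ and $\mathbf g=(f_1,f_2)$.

**Step 4: The curve and the comparison.** Fix $\delta$ and a continuous pair $U$. The difference $(L^\delta_{\chi_D}U-L^\delta_\theta U)_i(x)$ is the integral of $\chi_D-\theta$ against a function that ranges over a compact subset of $L^1$ as $x$ ranges over $\overline\Omega$.

Apply Lemma 3.2 with $S=\Omega$ and a sufficiently small $h\le\delta$. We obtain $\Gamma=\Gamma_\delta\in\mathcal A$ for which these differences are at most $\delta$ in modulus, for $Z_\delta$ and for all $U_{\delta,n}$ with $n\le1/\delta$. Since $h\to0$, the same lemma shows that $\chi_D\to\vartheta$ weakly-$*$.

By (3.4) and (A.3), for small $\delta$ we have $-\mathcal L_\Gamma Z_\delta^\Gamma\ge\frac12$ in $\Omega$. Moreover, $Z_\delta^\Gamma$ lies between two positive constants, independent of $\delta$, on $\Omega\cup\Omega_I$. For fixed $n$, the error $e_\delta=u^\delta_\Gamma-U_{\delta,n}^\Gamma$ satisfies
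$$|\mathcal L_\Gamma e_\delta|\le\varepsilon_n+o(1)\ \text{ in }\Omega,\qquad|e_\delta|\le\varepsilon_n+o(1)\ \text{ in }\Omega_I.$$
Compare $\pm e_\delta$ with a multiple of $Z_\delta^\Gamma$ by means of Lemma 3.1. This yields
$$\limsup_{\delta\to0}\|u^\delta_{\Gamma_\delta}-w\|_{L^\infty(\Omega)}\le C\varepsilon_n,$$
with $C$ independent of $n$. Letting $n\to\infty$ completes the proof. ∎
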